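# Quantile-Based Policy Optimization Converges for Arbitrary Return Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile-Based Policy Optimization (QPO) maximizes a quantile of the cumulative reward by two coupled recursions. Its known guarantees require a smooth return distribution, which excludes every finite Markov decision process (MDP). We remove all assumptions on the return distribution without changing the algorithm. Although the objective may be discontinuous, QPO converges almost surely to the global optimum whenever a suitable continuous vector field has no suboptimal stationary point. We also prove a last-iterate finite-time bound. In every finite MDP, QPO with a sufficiently large softmax policy class is exactly optimal after finitely many episodes. Atoms require one additional step-size condition, and we show that it cannot be omitted.

## 1. Introduction

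In many applications of reinforcement learning (RL), poor outcomes matter more than average ones, and a quantile of the return is a natural objective. Jiang, Hu and Peng [1] proposed QPO for this problem. One recursion tracks the quantile, and a slower one updates the policy. Their main theorem gives almost sure convergence to the global optimum when the return has a continuous density and the quantile is a smooth, strictly concave function of the policy parameter.

These hypotheses are restrictive. In a finite MDP the return takes finitely many values. The quantile is then a step function of the parameter, and its gradient is zero wherever it exists. Fixed penalties and capped payoffs also create atoms in continuous models. The usual explanation of QPO, that it follows the quantile gradient, suggests that it should make no progress on such problems.

We show that it does make progress. Near an atom, the quantile estimate moves back and forth across the atom. On average, the policy update then counts exactly the fraction of the atom needed to reach the target probability. The resulting direction is continuous in the parameter, and it improves a Lipschitz refinement of the quantile. This leads to the following results.

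- Theorem 1 gives almost sure convergence for arbitrary return distributions, including those with atoms, gaps, singular parts or heavy tails. It contains the main theorem of [1].
- Theorem 2 gives a finite-time bound in the same generality. Suppose that gradient domination holds and that the return has finitely many atoms plus a bounded density. After $O(\Delta^{-5})$ episodes, the current $\alpha$-quantile is then at least the best attainable $(\alpha-\Delta)$-quantile, with high probability.
- Theorem 3 verifies the hypotheses for all finite MDPs and gives exact optimality among all history-dependent policies.

## 2. Related Work

### 2.1. Quantile Optimization by Stochastic Approximation

The closest work is [1] and its extension [2]. The latter adds a central limit theorem and, under strong concavity and two-sided density bounds, a mean squared error bound. Multi-timescale methods have also been analyzed for simulation models [3], black-box functions [4] and distortion risk measures [5]. All of these analyses assume a density. Our finite-time bound covers many more problems than that of [2], but it does not improve their rate in the smooth, strongly concave case.

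### 2.2. Quantile Criteria with Discrete Outcomes

Gilbert and Weng [6] propose a two-timescale Q-learning method whose rewards interpolate between adjacent thresholds, and they evaluate it experimentally. Alipour-Vaezi, Zhong and Khodadadian [7] prove regret bounds for a model-based method that plans with a smoothed quantile.

Splitting an atom is the classical distributional transform [8]. Ties are treated in the same way in information-geometric optimization, where idealized updates are known to improve a quantile monotonically [9, 10]. There the splitting is part of the algorithm. We prove that the unmodified, single-trajectory QPO recursions produce it by themselves. The proof uses a corrector in the spirit of the perturbed test function method [11].

### 2.3. Global Convergence of Policy Gradient

For expected rewards, global optimality follows from gradient domination [12, 13], which rests on the performance difference identity [14]. We apply these ideas to threshold probabilities, using the standard augmentation of the state by the accumulated reward [15].

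Sections 3 and 4 describe the problem and the algorithm. Section 5 contains the convergence theorems, Section 6 gives applications and a counterexample, and Section 7 concludes.

## 3. Problem Formulation and Preliminaries

### 3.1. Markov Decision Process

We use the setting of [1]. A policy has a positive density $\pi(a|s;\theta)$, differentiable in $\theta$. The parameter ranges over a compact convex set $\Theta\subset\mathbb R^m$. An episode $\tau=(s_0,a_0,\dots,s_T)$ has return and score

$$R=U(\tau)=\sum_{t=0}^{T-1}\eta^t u(s_{t+1},a_t,s_t),\qquad S(\tau;\theta)=\sum_{t=0}^{T-1}\nabla\log\pi(a_t|s_t;\theta),$$

where $u$ is the reward function and $\eta$ is the discount factor. All gradients are taken in $\theta$. We write $P_\theta$ and $E_\theta$ for probability and expectation under the policy, and set $F(z;\theta)=P_\theta(R\le z)$.

### 3.2. Quantile-based Criterion without a Density

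For $\alpha\in(0,1)$, let $q(\alpha;\theta)=\min\{z:F(z;\theta)\ge\alpha\}$. The goal is to attain

$$q^*=\max_{\theta\in\Theta}q(\alpha;\theta).$$

Lemma 1 will show that the set $\Theta^*$ of maximizers is nonempty.

A *cut* is a function $w=\mathbf 1_{(-\infty,x)}+\lambda\mathbf 1_{\{x\}}$ with $x\in\mathbb R$ and $\lambda\in[0,1]$. Any two cuts are ordered pointwise. Put $H(w;\theta)=E_\theta[w(R)]$.

Let $w_\theta$ be the cut at $x=q(\alpha;\theta)$ that satisfies $H(w_\theta;\theta)=\alpha$, with $\lambda=1$ if $x$ is not an atom. Using the initial parameter $\theta_0$ as a reference, define

$$v(\theta)=H(w_\theta;\theta_0).$$

This function refines the quantile by breaking ties according to $\lambda$.

## 4. Quantile-Based Policy Optimization

Fix $q_0$, $\theta_0$ and deterministic step sizes. At iteration $k$, draw one episode $\tau^k$ under $\theta_k$. Set $I_k=\mathbf 1\{U(\tau^k)\le q_k\}$ and $S_k=S(\tau^k;\theta_k)$. The recursions analyzed in [1] are

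$$q_{k+1}=q_k+\beta_k(\alpha-I_k),\qquad \theta_{k+1}=\varphi(\theta_k-\gamma_kI_kS_k),\tag{1}$$

where $\varphi$ is the Euclidean projection onto $\Theta$. We will show that the effective search direction is

$$d(\theta)=-\nabla H(w;\theta)\big|_{w=w_\theta}.$$

Its set of *stationary points* is

$$\mathcal Z=\{\theta\in\Theta:\langle d(\theta),y-\theta\rangle\le0\text{ for all }y\in\Theta\}.$$

In the smooth setting of [1], $d(\theta)$ is $\nabla q(\alpha;\theta)$ multiplied by the density at the quantile. In general, $d$ can be nonzero where the quantile is locally constant.

## 5. Convergence Analysis

Let $\mathcal F_k$ be generated by $\tau^0,\dots,\tau^{k-1}$.

**Assumptions:**

**B1:** $\|S(\tau;\theta)\|\le G$ for some $G>0$ and all $\tau,\theta$.

**B2:** There is a nondecreasing function $\ell$ with $\ell(0+)=0$ such that $\|\nabla F(z;\theta)-\nabla F(z;\theta')\|\le\ell(\|\theta-\theta'\|)$ for all $z,\theta,\theta'$.

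**B3:** The step sizes are positive, $\sum\beta_k=\sum\gamma_k=\infty$, $\sum(\beta_k^2+\gamma_k^2)<\infty$, and $\gamma_k=o(\beta_k)$.

**B4:** Either (a) $\sum_k|\gamma_{k+1}/\beta_{k+1}-\gamma_k/\beta_k|<\infty$, or (b) the return has no atoms.

B1 follows from assumption A4 of [1], and B3 is their A3. B2 is weaker than their A2 and can be ensured by the policy alone. If $S(\tau;\cdot)$ is continuous and B1 holds, then $\theta\mapsto S(\cdot;\theta)\,dP_\theta/dP_{\theta_0}$ is continuous into $L^1(P_{\theta_0})$ by bounded convergence. It is therefore uniformly continuous, which gives B2. If the score is $L_0$-Lipschitz, one can take $\ell(t)=(L_0+G^2)t$.

B4(a) holds whenever $\gamma_k/\beta_k$ is eventually nonincreasing, so it covers all power-law schedules satisfying B3. With such schedules, nothing is assumed about the return distribution.

Put $M=\max\{\operatorname{diam}\Theta,1/G\}$ and $\Gamma=e^{GM}$. We measure stationarity by

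$$\chi(w;\theta)=\frac1M\max_{y\in\Theta}\langle\nabla H(w;\theta),\theta-y\rangle,\qquad\chi(\theta)=\chi(w_\theta;\theta).$$

Thus $\mathcal Z=\{\chi=0\}$. Assumptions B1 and B2 are in force throughout this section.

### 5.1. Regularity of the Search Direction

Integrating the score along a segment gives

$$\Gamma^{-1}\le dP_\theta/dP_{\theta'}\le\Gamma.\tag{2}$$

Hence the atoms of the return do not depend on $\theta$, and its quantiles at any fixed level are bounded over $\Theta$.

By dominated convergence, $\nabla H(w;\theta)=E_\theta[w(R)S]$, so $H(w;\cdot)$ is $G$-Lipschitz. Taking left limits in $z$ and convex combinations extends B2 to $\nabla H(w;\cdot)$ for every cut. Finally, the difference of two cuts has constant sign, so

$$\|\nabla H(w;\theta)-\nabla H(w';\theta)\|\le G\,|H(w;\theta)-H(w';\theta)|.\tag{3}$$

**Lemma 1.** *Let $Q=q(\cdot\,;\theta_0)$, which is nondecreasing and left-continuous.*

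*(a) The function $v$ is $\Gamma G$-Lipschitz, and $d$ and $\chi$ are continuous.*

*(b) $q(\alpha;\theta)=Q(v(\theta))$. In particular, every maximizer of $v$ belongs to $\Theta^*$.*

*(c) If $H(w_\theta;\theta')\le\alpha-c$ with $c>0$, then $w_{\theta'}\ge w_\theta$, $E_{\theta'}[(w_{\theta'}-w_\theta)(R)]\ge c$, and $v(\theta')\ge v(\theta)+c/\Gamma$.*

*Proof.* Since $H(w_{\theta'};\theta')=\alpha=H(w_\theta;\theta)$ and cuts are ordered,

$$E_{\theta'}|(w_\theta-w_{\theta'})(R)|=|H(w_\theta;\theta')-H(w_\theta;\theta)|\le G\|\theta-\theta'\|.$$

With (2), this proves the Lipschitz bound. With (3), it gives $\|d(\theta)-d(\theta')\|\le\ell(\|\theta-\theta'\|)+G^2\|\theta-\theta'\|$. This proves (a).

Let $x=q(\alpha;\theta)$. Clearly $F(x;\theta_0)\ge v(\theta)$. For $z<x$, the nonnegative function $w_\theta-\mathbf 1_{(-\infty,z]}$ has mean $\alpha-F(z;\theta)>0$ under $P_\theta$. Its mean under $P_{\theta_0}$ is positive by (2), so $F(z;\theta_0)<v(\theta)$. This proves (b).

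Part (c) follows from $H(w_{\theta'};\theta')=\alpha$, the ordering of cuts, and (2). ∎

A short interval can contain at most one substantial atom. To quantify this, let

$$\omega(\delta)=\sup_{\theta\in\Theta}\ \min_{z\in\mathbb R}\ P_\theta\big(|R-q(\alpha;\theta)|\le\delta,\ R\ne z\big).$$

Given $\delta>0$, define $\psi_1,\psi_2$ by $\psi_1(0)=\psi_2(0)=0$ and

$$\psi_1'(t)=\max\{-1,\min\{1,t/\delta\}\},\qquad\psi_2'(t)=1-|\psi_1'(t)|.$$

Both derivatives are $1/\delta$-Lipschitz. Also $|\psi_2|\le\delta/2$, $\psi_1\ge0$, and $\psi_1(t)+|\psi_2(t)|=|t|$.

The next lemma expresses the error in the search direction through the drift of the quantile recursion.

**Lemma 2.** *We have $\omega(\delta)\to0$ as $\delta\to0$. Fix $\theta$ and $\delta$, and put $x=q(\alpha;\theta)$ and $h(q)=F(q;\theta)-\alpha$. There is a vector $b$ with $\|b\|\le G$ such that, for all $q\in\mathbb R$,*

$$\big\|\nabla F(q;\theta)+d(\theta)-\psi_2'(q-x)h(q)\,b\big\|\le2G\omega(\delta)+G\psi_1'(q-x)h(q).\tag{4}$$

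*Proof.* Given $c>0$, select finitely many atoms so that the remaining atoms have total $P_{\theta_0}$-mass at most $c$. The nonatomic part of the law has a uniformly continuous distribution function. For small $\delta$, every interval of length $2\delta$ thus contains at most one selected atom and has nonatomic mass at most $c$. By (2), $\omega(\delta)\le2\Gamma c$.

Now let $z$ be the leftmost heaviest atom under $P_\theta$ in $[x-\delta,x+\delta]$, and set $b=E_\theta[S\mid R=z]$. If the interval has no atom, set $z=x$ and $b=0$. Write

$$g=\mathbf 1_{(-\infty,q]}-w_\theta,\qquad D=\nabla F(q;\theta)+d(\theta)=E_\theta[g(R)S].$$

Then $h(q)=E_\theta[g(R)]$, and $\|D\|\le G|h(q)|$ by (3).

If $|q-x|\le\delta$, then $g$ vanishes outside $[x-\delta,x+\delta]$. In the identity $D-h(q)b=E_\theta[g(R)(S-b)]$, the event $\{R=z\}$ contributes zero. Hence $\|D-h(q)b\|\le2G\omega(\delta)$ in this case.

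For all $q$, evaluating the derivatives at $q-x$, we have

$$D-\psi_2'h(q)b=\psi_2'\,(D-h(q)b)+|\psi_1'|\,D.$$

The first term vanishes when $|q-x|>\delta$. Moreover $|\psi_1'||h(q)|=\psi_1'h(q)$, because $h(q)\ge0$ exactly when $q\ge x$. This proves (4). ∎

### 5.2. The Quantile Recursion

Put $h_j=F(q_j;\theta_j)-\alpha$ and $\xi_j=F(q_j;\theta_j)-I_j$. Then $q_{j+1}-q_j=\beta_j(\xi_j-h_j)$, and the $\xi_j$ are bounded martingale differences.

Suppose that $F(y;\theta_j)\ge\alpha+c$ for all $y>z$ and $n\le j<l$. Considering the last index $k-1\in[n,l)$ with $q_{k-1}\le z$, if there is one, gives

$$q_l\le\max\Big\{q_n+\sum_{j=n}^{l-1}\beta_j(\xi_j-c),\ \max_{n<k\le l}\Big[z+\beta_{k-1}+\sum_{j=k}^{l-1}\beta_j(\xi_j-c)\Big]\Big\}.\tag{5}$$

A symmetric lower bound holds when $F(y;\theta_j)\le\alpha-c$ for all $y<z$.

**Lemma 3.** *Under B3, the following hold almost surely.*

*(a) For every $z$, $\liminf F(z;\theta_k)>\alpha$ implies $\limsup q_k\le z$, and $\limsup F(z;\theta_k)<\alpha$ implies $\liminf q_k\ge z$. In particular, $\{q_k\}$ is bounded.*

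*(b) If the return has no atoms, then $h_k\to0$.*

*Proof.* The series $\sum\beta_j\xi_j$ converges almost surely, since its partial sums form an $L^2$-bounded martingale. In (5), the first entry therefore tends to $-\infty$ as $l\to\infty$. The second is at most $z+o(1)$ as $n\to\infty$, uniformly in $l$. Together with the symmetric bound, this proves the implications in (a). By (2), their hypotheses hold for sufficiently large and sufficiently small $z$, respectively.

For (b), fix $c>0$ with $\alpha+2c<1$. Let

$$W=1+\sup_k|q_k|+\sup_\theta|q(\alpha+2c;\theta)|.$$

For large $l$, let $n$ be the largest index with $c\sum_{j=n}^{l-1}\beta_j\ge W$. As $l\to\infty$, we have $n\to\infty$ while this sum stays bounded. Hence $\sum_{j=n}^{l-1}\gamma_j\to0$.

With $z=q(\alpha+2c;\theta_l)$, we therefore have $F(z;\theta_j)\ge\alpha+c$ for $n\le j<l$ once $l$ is large. Now (5) gives $q_l\le z+o(1)$. By (2), the atomless distribution functions $F(\cdot;\theta)$ are uniformly equicontinuous. Thus $\limsup h_l\le2c$. Let $c\to0$, and argue symmetrically for the lower limit. ∎

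Part (b) generally fails at an atom, so the error in the search direction need not tend to zero. We show next that it cancels over time.

### 5.3. Progress over a Stage

Call a triple $(\varepsilon,\delta,r)$ of positive numbers *admissible* if

$$\varepsilon\le1/64,\qquad\omega(\delta)\le\varepsilon,\qquad\ell(3r)\le G\varepsilon,\qquad8Gr\le\varepsilon.$$

For each $\varepsilon\le1/64$, all sufficiently small $\delta$ and $r$ are admissible. Fix such a triple and put $\sigma=64G\varepsilon$. Note that $r\le M$.

We divide time into consecutive stages, the first beginning at time $0$. Consider a stage beginning at time $k$.

If $\chi(\theta_k)<\sigma$, the stage is *idle* and ends at $k+1$.

Otherwise it is *active*. Let $d=d(\theta_k)$, and let $x$ and $b$ be as in Lemma 2 at $\theta_k$. Let $y^*$ be the least-norm maximizer in the definition of $\chi(\theta_k)$, and set $y=\theta_k+(r/M)(y^*-\theta_k)\in\Theta$. Then $\|y-\theta_k\|\le r$ and $\langle d,y-\theta_k\rangle\ge\sigma r$. The stage ends at the first $l>k$ for which

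$$\langle d,\theta_l-\theta_k\rangle\ge\frac{\sigma r}2,\qquad\text{or}\qquad\|\theta_l-y\|>2r,\qquad\text{or}\qquad\sum_{j=k}^{l-1}\gamma_j>\frac{12r}\sigma.\tag{6}$$

Before the stage ends, $p_j=\theta_j-y$ satisfies

$$\|p_j\|\le2r,\qquad\langle d,p_j\rangle\le-\sigma r/2.\tag{7}$$

Fix deterministic weights $0\le\rho_j\le\gamma_j/\beta_j$. For each step $j$ of an active stage, define

$$c_j=2Gr\,\psi_1'(q_j-x)-\psi_2'(q_j-x)\langle b,p_j\rangle,$$

$$Y_j=-\gamma_jI_j\langle S_j,p_j\rangle+\rho_j\beta_jc_j(\alpha-I_j).$$

In idle stages put $Y_j=0$. Then $|c_j|\le2Gr$ and $|Y_j|\le4Gr\gamma_j$. The stage boundaries are stopping times, and $c_j,p_j$ are $\mathcal F_j$-measurable. Let $\zeta_j=Y_j-E[Y_j\mid\mathcal F_j]$.

**Lemma 4.** *Let an active stage begin at $k$, and let $l>k$ be no later than its end. Suppose that:*

*(i) for $k\le j<l$,*

$$G\gamma_j\le\varepsilon r,\qquad G\rho_j\delta\le\varepsilon r,\qquad\beta_j\le\varepsilon\delta,\qquad(\gamma_j-\rho_j\beta_j)|h_j|\le\varepsilon\gamma_j;$$

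*(ii) $6G\big(\max_{k\le j\le l}|q_j-x|\big)\big(\rho_k+\rho_l+\sum_{j=k}^{l-1}|\rho_{j+1}-\rho_j|\big)\le r$;*

*(iii) $\sum_{j=k}^{l-1}(\zeta_j-\sigma r\gamma_j/8)\le r^2/2$.*

*Then $\|\theta_l-\theta_k\|\le3r$ and $\sum_{j=k}^{l-1}\gamma_j\le12r/\sigma$. If the stage ends at $l$, then every cut $w$ with $|H(w;\theta_k)-\alpha|\le\varepsilon$ satisfies*

$$H(w;\theta_l)\le H(w;\theta_k)-\sigma r/4.\tag{8}$$

*Proof.* Introduce the corrector

$$C(q,p)=2Gr\,\psi_1(q-x)-\psi_2(q-x)\langle b,p\rangle,\qquad C_j=C(q_j,p_j).$$

Let $k\le j<l$. The derivative of $C(\cdot,p_j)$ is $4Gr/\delta$-Lipschitz and equals $c_j$ at $q_j$. Also $\|p_{j+1}-p_j\|\le G\gamma_j$ and $|\psi_2|\le\delta/2$. Changing first $q$ and then $p$ gives

$$C_{j+1}-C_j\le c_j\beta_j(\alpha-I_j)+2Gr\beta_j^2/\delta+G^2\delta\gamma_j/2.$$

The projection is nonexpansive and $y\in\Theta$, so

$$\tfrac12\|p_{j+1}\|^2-\tfrac12\|p_j\|^2\le-\gamma_jI_j\langle S_j,p_j\rangle+G^2\gamma_j^2/2.$$

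Combining these bounds and using (i), we obtain

$$\tfrac12\|p_{j+1}\|^2-\tfrac12\|p_j\|^2+\rho_j(C_{j+1}-C_j)\le Y_j+3G\varepsilon r\gamma_j.\tag{9}$$

The last condition in (i) gives

$$E[Y_j\mid\mathcal F_j]\le\gamma_j\big[-\langle\nabla F(q_j;\theta_j),p_j\rangle-c_j(F(q_j;\theta_j)-\alpha)\big]+2G\varepsilon r\gamma_j.$$

Since $\|\theta_j-\theta_k\|\le3r$, replacing $\theta_j$ by $\theta_k$ in $F$ and $\nabla F$ changes the bracket by at most $2r\ell(3r)+6G^2r^2\le3G\varepsilon r$. After this replacement, (4) and the definition of $c_j$ give

$$-\langle\nabla F(q_j;\theta_k),p_j\rangle-c_j(F(q_j;\theta_k)-\alpha)\le\langle d,p_j\rangle+4Gr\omega(\delta).$$

By (7), it follows that

$$E[Y_j\mid\mathcal F_j]\le(-32+4+3+2)G\varepsilon r\gamma_j.$$

The right side of (9) is therefore at most $\zeta_j-\sigma r\gamma_j/4$.

For $k\le j\le l$ we have $\|p_j\|\le3r$, and hence $|C_j|\le3Gr|q_j-x|$. Summation by parts and (ii) give $|\sum_{j=k}^{l-1}\rho_j(C_{j+1}-C_j)|\le r^2/2$. Summing (9), and using (iii) and $\|p_k\|\le r$, yields

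$$\tfrac12\|p_l\|^2+\frac{\sigma r}8\sum_{j=k}^{l-1}\gamma_j\le\tfrac32r^2.$$

This proves the first two assertions and excludes the last two alternatives in (6).

If the stage ends at $l$, the first alternative must hold. By (3), $\|\nabla H(w;\theta_k)+d\|\le G\varepsilon$. Therefore

$$H(w;\theta_l)-H(w;\theta_k)\le-\sigma r/2+3r\big(G\varepsilon+\ell(3r)\big)\le-\sigma r/4.\qquad∎$$

### 5.4. Almost Sure Convergence

**Theorem 1.** *Under B1–B4, the recursions (1) satisfy the following with probability one.*

*(a) Every limit point of $\{v(\theta_k)\}$ belongs to $v(\mathcal Z)$, and*

$$\liminf_kq(\alpha;\theta_k)\ge\min_{\theta\in\mathcal Z}q(\alpha;\theta).$$

*(b) If $v(\mathcal Z)$ has empty interior, then $v(\theta_k)$ converges and $\operatorname{dist}(\theta_k,\mathcal Z)\to0$.*

*(c) If $\mathcal Z\subset\Theta^*$, then $q(\alpha;\theta_k)\to q^*$ and $\operatorname{dist}(\theta_k,\Theta^*)\to0$. If also $F(z;\theta)>\alpha$ for all $z>q^*$ and $\theta\in\Theta^*$, then $q_k\to q^*$.*

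*Proof.* Take $\rho_j=\gamma_j/\beta_j$ under B4(a), and $\rho_j=0$ otherwise. Fix an admissible triple. By B3, B4 and Lemma 3, conditions (i) and (ii) almost surely hold throughout all sufficiently late active stages. So does (iii), since $|\zeta_j|\le8Gr\gamma_j$ implies that $\sum\zeta_j$ converges. We work on the probability-one event where this is true for every rational admissible triple.

Let $k_i$ be the start of stage $i$, and put $V_i=v(\theta_{k_i})$. For large $i$, Lemmas 1 and 4 give

$$\|\theta_j-\theta_{k_i}\|\le3r,\qquad|v(\theta_j)-V_i|\le3\Gamma Gr\qquad(k_i\le j\le k_{i+1}),\tag{10}$$

$$V_{i+1}\ge V_i+\sigma r/(4\Gamma)\qquad\text{whenever }\chi(\theta_{k_i})\ge\sigma.\tag{11}$$

For idle stages, (10) follows from $\gamma_k\to0$.

(a) Suppose that a limit point $\bar v$ lies outside the compact set $v(\mathcal Z)$. Choose $a>0$ and $\varepsilon$ so small that $\chi\ge\sigma$ on $\{|v-\bar v|\le2a\}$. Complete the triple with $3\Gamma Gr\le a/2$.

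By (10), there are arbitrarily late $i$ with $|V_i-\bar v|\le2a$. By (11), the sequence then increases until it exceeds $\bar v+2a$. After that it never falls below $\bar v+3a/2$. Indeed, from above $\bar v+2a$ it can lose at most $a/2$, and within the band it increases. Hence $v(\theta_j)\ge\bar v+a$ for all large $j$, a contradiction.

Thus $\liminf v(\theta_k)\ge\min v(\mathcal Z)$. The bound on the quantile follows from Lemma 1(b), since $Q$ is nondecreasing and left-continuous.

(b) The increments of $v(\theta_k)$ tend to zero, so its limit points form an interval. By (a), this interval is a single point.

Suppose that a limit point $\theta'$ of $\{\theta_k\}$ has $\chi(\theta')>0$. Choose the triple so that $\chi\ge\sigma$ within distance $4r$ of $\theta'$. By (10), infinitely many stages are active. Then (11) contradicts the convergence of $v(\theta_k)$.

(c) The convergence of $q(\alpha;\theta_k)$ follows from (a). Each limit point $\theta'$ satisfies $v(\theta')\ge\min v(\mathcal Z)$, so $\theta'\in\Theta^*$ by Lemma 1(b). The last assertion follows from Lemma 3(a), the continuity of $F(z;\cdot)$, and compactness. ∎

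**Recovering Theorem 2 of [1].** The assumptions of that theorem imply B1–B3 and B4(b). It is stated for a "strictly convex" quantile, but its proof uses the inequality for strictly concave functions, and we read it accordingly. The gradient formula (4) of [1] also presupposes a positive density at the quantile. Then $d(\theta)$ is a positive multiple of $\nabla q(\alpha;\theta)$, so $\mathcal Z=\Theta^*=\{\theta^*\}$. Part (c) gives $(q_k,\theta_k)\to(q^*,\theta^*)$.

### 5.5. Finite-Time Bound

We say that *gradient domination* holds with constant $\kappa>0$ if

$$H(w;\theta)-\min_{y\in\Theta}H(w;y)\le\kappa\,\chi(w;\theta)\qquad\text{for all cuts }w\text{ and all }\theta.\tag{12}$$

This condition concerns only ordinary expected payoffs. It implies $\mathcal Z\subset\Theta^*$. Indeed, for $\theta\in\mathcal Z$ and any $y\in\Theta$, it gives $F(q(\alpha;\theta);y)\ge H(w_\theta;y)\ge\alpha$, so $q(\alpha;y)\le q(\alpha;\theta)$.

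Fix $0<\varepsilon<\min\{1/64,\alpha,1-\alpha\}$. Let $\mathcal I$ be a compact interval of length $W>0$ containing $q_0$ and all quantiles $q(\alpha\pm\varepsilon;\theta)$. Let $\mu$ be a measure on $\mathcal I$, of finite mass $N$, such that $P_\theta(R\in A)\le\mu(A)$ for all $\theta$ and all Borel $A\subset\mathcal I$. Both objects exist by (2).

**Theorem 2.** *Assume B1, and B2 with $\ell(t)=Lt$. Put $\bar L=L+G^2$ and choose $0<\delta\le\varepsilon W$ with $\omega(\delta)\le\varepsilon$. Run (1) with the constant step sizes*

$$\beta=\varepsilon\delta,\qquad\gamma=\frac{\varepsilon^2\delta}{288\bar LW},\qquad\text{and set}\qquad K=\left\lceil\frac{4(N+1)\bar LW}{G^2\varepsilon^4\delta}\right\rceil.$$

*For each integer $K'\ge K$, the following hold with probability at least $1-3K'e^{-8W/\delta}$.*

*(a) $\min_{k<K}\chi(\theta_k)<64G\varepsilon$.*

*(b) Suppose that (12) holds, and put $\Delta=(1+65\kappa G)\varepsilon$. If $\min_\theta P_\theta(R<z)\le\alpha-\Delta$, then $q(\alpha;\theta_k)\ge z$ for all $K\le k\le K'$. In particular, if $\Delta<\alpha$, then*

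$$q(\alpha;\theta_k)\ge\max_{\theta\in\Theta}q(\alpha-\Delta;\theta)\qquad(K\le k\le K').$$

*Proof.* Set $r=G\varepsilon/(8\bar L)$ and $\rho_j=\gamma/\beta=r/(36GW)$. The triple $(\varepsilon,\delta,r)$ is admissible, and condition (i) of Lemma 4 holds because $\delta\le\varepsilon W$.

We use a standard consequence of Hoeffding's lemma and Ville's inequality. If martingale differences $X_j$ have conditional ranges of length at most $s$, then for $a,t>0$ and fixed $k$,

$$P\Big(\sup_{l>k}\sum_{j=k}^{l-1}(X_j-a)>t\Big)\le e^{-8at/s^2}.$$

Apply this to $\pm\beta\xi_j$ with $(s,a,t)=(\beta,\varepsilon\beta,W)$, and to $\zeta_j$ with $(s,a,t)=(8Gr\gamma,\sigma r\gamma/8,r^2/2)$. The resulting bounds are $e^{-8W/\delta}$ and $e^{-18W/\delta}$. A union bound over $k<K'$ gives an event of the stated probability.

On this event, (iii) holds up to time $K'$. By (5) and its symmetric version, $q_l$ stays within $W+\beta\le2W$ of $\mathcal I$. Hence $|q_l-x|\le3W$, which gives (ii). Lemma 4 therefore applies for all $l\le K'$.

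(a) Put $g=\sigma r/4<1$ and $n=\lfloor(N+1)/g\rfloor$. Up to time $K'$, an active stage contains at most $12r/(\sigma\gamma)$ steps. Since

$$n\cdot\frac{12r}{\sigma\gamma}\le\frac{48(N+1)}{\sigma^2\gamma}<K,$$

any initial run of at most $n$ active stages ends before time $K$.

Consider $\Phi(\theta)=\int w_\theta\,d\mu\in[0,N]$. The cuts $w_\theta$ agree outside $\mathcal I$. By (8) and Lemma 1(c), each completed active stage thus increases $\Phi$ by at least $g$. As $ng>N$, the first $n$ stages cannot all be active. So an idle stage begins before time $K$.

(b) Let $J(\theta)=P_\theta(R<z)-\alpha$. We claim that

$$J(\theta)\ge-\varepsilon\quad\Longrightarrow\quad\chi(\theta)\ge\sigma.\tag{13}$$

Take the cut $w=\min\{w_\theta,\mathbf 1_{(-\infty,z)}\}$. Then $H(w;\theta)\in[\alpha-\varepsilon,\alpha]$ and $\min_yH(w;y)\le\alpha-\Delta$. By (12), $\chi(w;\theta)\ge65G\varepsilon$. By (3), $\chi(\theta)\ge64G\varepsilon$, proving the claim.

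By (13), $J<-\varepsilon$ at the start of the idle stage found in (a). Within any stage up to time $K'$, the value of $J$ changes by at most $3Gr\le3\varepsilon/8$. A stage starting with $J<-\varepsilon$ therefore ends with $J<-\varepsilon/2$. A stage starting with $-\varepsilon\le J\le-\varepsilon/2$ is active and decreases $J$ by (8).

Thus $J\le-\varepsilon/2$ at every later stage boundary up to $K'$, and $J\le-\varepsilon/8$ at the times in between. Finally, $J(\theta_k)<0$ implies $q(\alpha;\theta_k)\ge z$. The last assertion follows from $P_\theta(R<q(\alpha-\Delta;\theta))\le\alpha-\Delta$. ∎

For example, suppose that the return law consists of $n$ atoms and a part with density at most $\bar f$, uniformly in $\theta$. One interval $\mathcal I$ serves for all small $\varepsilon$, and we can take $N\le n+\bar fW$. Also $\omega(\delta)\le2\bar f\delta$ once $2\delta$ is less than the smallest distance between atoms. Choosing $\delta$ proportional to $\varepsilon$ gives $K=O(\varepsilon^{-5})$, with failure probability at most $3K'e^{-8/\varepsilon}$. No lower bound on the density is needed.

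## 6. Examples

### 6.1. Exact Optimality in Finite MDPs

Let the state space and the action space $\mathcal A$ be finite. Augment the state by the time and the discounted reward accumulated so far. In this subsection, $s$ ranges over the finitely many reachable augmented decision states. Consider the policies

$$\pi(a|s;\theta)=\frac{e^{\theta_{s,a}}}{Z_\theta(s)},\qquad Z_\theta(s)=\sum_ae^{\theta_{s,a}},\qquad\theta\in\Theta=[-B,B]^m.$$

B1 and the Lipschitz form of B2 hold, since there are finitely many trajectories and the policy is smooth. Let $\nu_\theta(s)$ be the probability of visiting $s$, and put

$$\Lambda=\max_{s,\theta,\theta'}\frac{\nu_{\theta'}(s)}{\nu_\theta(s)}\le e^{4B(T-1)}.$$

Let $q_{\rm opt}$ be the largest $\alpha$-quantile over all history-dependent randomized policies. Since the return has finite range, the margin

$$\Delta_{\rm opt}=\alpha-\min_\pi P_\pi(R<q_{\rm opt})$$

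is positive.

**Theorem 3.** *For every $B>0$, (12) holds with $\kappa=M\Lambda e^{4B}$. Suppose that $T|\mathcal A|e^{-2B}\le\Delta_{\rm opt}/2$. Under B3 and B4(a), almost surely*

$$q(\alpha;\theta_k)=q_{\rm opt}\qquad\text{for all but finitely many }k.$$

*With the step sizes of Theorem 2 and $(1+65\kappa G)\varepsilon\le\Delta_{\rm opt}/2$, the same equality holds for all $K\le k\le K'$, with the probability stated there.*

*Proof.* Fix a cut $w$ and parameters $\theta,\theta'$. Treat $w(R)$ as a terminal payoff of the augmented MDP, with advantage function

$$A(s,a)=E_\theta[w(R)\mid s,a]-E_\theta[w(R)\mid s].$$

The softmax gradient formula [12] and the performance difference identity [14] state that

$$\frac{\partial H(w;\theta)}{\partial\theta_{s,a}}=\nu_\theta(s)\pi(a|s;\theta)A(s,a),$$

$$H(w;\theta')-H(w;\theta)=\sum_{s,a}\nu_{\theta'}(s)\pi(a|s;\theta')A(s,a).$$

Define

$$y_{s,a}=\theta_{s,a}+c_s\big(e^{\theta'_{s,a}-\theta_{s,a}}-1\big),\qquad c_s=\frac{\nu_{\theta'}(s)Z_\theta(s)}{\Lambda e^{4B}\nu_\theta(s)Z_{\theta'}(s)}\le e^{-2B}.$$

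For $|t|\le2B$, the number $e^t-1$ has the sign of $t$ and absolute value at most $e^{2B}|t|$. Each coordinate of $y$ therefore lies between those of $\theta$ and $\theta'$, so $y\in\Theta$. Using $\sum_a\pi(a|s;\theta)A(s,a)=0$, we get

$$\langle\nabla H(w;\theta),y-\theta\rangle=\frac{H(w;\theta')-H(w;\theta)}{\Lambda e^{4B}}.$$

This proves (12).

By backward induction, $P_\pi(R<q_{\rm opt})$ is minimized by a deterministic policy on the augmented states. Give its actions the logit $B$ and all other actions the logit $-B$. The resulting policy deviates from it during an episode with probability at most $T|\mathcal A|e^{-2B}$. Hence

$$\min_\theta P_\theta(R<q_{\rm opt})\le\alpha-\Delta_{\rm opt}/2,$$

and $q^*=q_{\rm opt}$. Theorem 1(c) gives $q(\alpha;\theta_k)\to q_{\rm opt}$, and a convergent sequence with finite range is eventually constant. The last assertion is Theorem 2(b) with $z=q_{\rm opt}$. ∎

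### 6.2. Neural Network Policies

General policy classes may have suboptimal stationary points. Theorem 1(b) still applies to networks with analytic activations, such as tanh or softplus, and a softmax output.

**Proposition 1.** *Let the MDP be finite, let $\Theta$ be semialgebraic, and let the policy be real-analytic near $\Theta$. Then $v(\mathcal Z)$ is finite. Consequently, under B3 and B4(a), $\operatorname{dist}(\theta_k,\mathcal Z)\to0$ almost surely.*

*Proof.* B1 and B2 hold as in Section 6.1. We use the nonsmooth Łojasiewicz inequality [16, Theorem 3.1]. Let $f$ be subanalytic and continuous on its closed domain, and let $\theta'$ be a critical point. Then there are $\vartheta\in[0,1)$ and $c>0$ such that

$$|f(\theta)-f(\theta')|^\vartheta\le c\operatorname{dist}(0,\partial f(\theta))$$

for all $\theta$ in the domain near $\theta'$ with $f(\theta)\ne f(\theta')$.

Fix $\theta'\in\mathcal Z$. Apply this to the function $f$ equal to $H(w_{\theta'};\cdot)$ on $\Theta$ and to $+\infty$ elsewhere. For $\theta\in\mathcal Z$, the vector $d(\theta)$ lies in the normal cone of $\Theta$, so $\nabla H(w_{\theta'};\theta)+d(\theta)\in\partial f(\theta)$. By (3), this subgradient has norm at most $Gt$, where $t=|H(w_{\theta'};\theta)-\alpha|$.

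The inequality $t^\vartheta\le cGt$ fails for small $t>0$. Thus $t=0$ for all $\theta\in\mathcal Z$ near $\theta'$, and (2) gives $v(\theta)=v(\theta')$. So $v$ is locally constant on the compact set $\mathcal Z$, and Theorem 1(b) applies. ∎

### 6.3. Failure with Irregular Step Sizes

**Proposition 2.** *There is an instance satisfying B1–B3 and $\mathcal Z\subset\Theta^*$ in which, with probability at least $0.99$, $q(\alpha;\theta_k)=q^*-1$ for every $k$. Thus B4 cannot be omitted from Theorem 1.*

*Proof.* Take $T=1$ and two actions. They give the returns $(0,1,2)$ with probabilities $(0.80,0.04,0.16)$ and $(0.81,0.01,0.18)$, respectively. Let $\theta\in[0.1,0.9]$ be the probability of the second action, and let $\alpha=0.825$. B1 and B2 hold with $G=10$, and

$$F(0;\theta)=0.80+0.01\theta,\qquad F(1;\theta)=0.84-0.02\theta.$$

The quantile is $1$ for $\theta\le3/4$ and $2$ otherwise. For $\theta\le3/4$, the cut $w_\theta$ has

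$$\lambda=\frac{0.025-0.01\theta}{0.04-0.03\theta}\ge\frac58,\qquad\text{so}\qquad d(\theta)=0.03\lambda-0.01>0.$$

Hence $\mathcal Z\subset\Theta^*$.

Start at $q_0=1$ and $\theta_0=0.1$. Divide the iterations into blocks indexed by $n\ge n_0$, and put $b_n=n^{-2/3}$. Block $n$ has two iterations with $\beta=b_n$, followed by $n^3$ iterations with $\beta=500b_n/n^3$. Set $\gamma=1/n$ in its second iteration and $\gamma=2^{-n}\beta$ in all others. Then B3 holds.

Let $X_n$ be the value of $-I_jS_j$ in the second iteration of block $n$, and let $\bar X_n$ be its conditional mean at the start of that block. Consider two events:

- In every block, all partial sums of $\beta_j\xi_j$ over the last $n^3$ iterations have absolute value at most $0.02b_n$.
- All partial sums of $\sum_n(X_n-\bar X_n)/n$ have absolute value at most $0.05$.

By the martingale maximal inequality, they fail with probabilities $O(\sum_{n\ge n_0}n^{-3})$ and $O(\sum_{n\ge n_0}n^{-2})$. For large $n_0$, both hold with probability at least $0.99$. On their intersection, we prove by induction that $|q-1|\le0.1b_n$ at the start of block $n$ and that $\theta\le1/2$ throughout the block.

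Suppose the bound on $q$ holds at the start of every block up to $n$. In each such block $n'$, the first iteration lowers $q$ by $0.175b_{n'}$, and so moves it below $1$, with conditional probability at least $0.8$. In either outcome $q$ remains in $[0,2)$. Therefore

$$\bar X_{n'}\le0.8(-0.01)+0.2(0.02)<0.$$

For large $n_0$, the projection never raises $\theta$ in a step that starts above $0.2$. Summing from the last visit to $[0.1,0.2]$ shows that, through the end of block $n$,

$$\theta\le0.2+\frac{10}{n_0}+0.1+5020\sum_{n'\ge n_0}2^{-n'}\le\frac12.$$

After the first two iterations of block $n$, we have $|q-1|\le2b_n$. Since $\theta\le1/2$, inequality (5) and its symmetric version apply to the remaining iterations with $z=1$ and $c=0.005$. At the end of the block they give

$$|q-1|\le0.04b_n+500b_n/n^3\le0.1b_{n+1}.$$

This completes the induction. Hence $q(\alpha;\theta_k)=1$ for all $k$, while $q^*=2$. ∎

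## 7. Conclusion

QPO needs neither a return density nor a continuous objective. Its quantile recursion splits atoms in the proportion required for progress. This gives almost sure and finite-time guarantees for arbitrary return distributions, and exact optimality in finite MDPs.

We have not shown that the exponent $5$ in the finite-time bound is optimal. The coefficient $\Lambda$ in Theorem 3 can also be exponential in the horizon, as QPO has no explicit exploration mechanism. Improving these dependences and extending the analysis to the proximal variant QPPO of [1] are left for future work.
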